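# Compact relaxations for cover inequalities of every order

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order and higher-order cover inequalities are the cardinality inequalities implied by a 0–1 knapsack constraint together with bounds on nested or disjoint sums of variables. Although their separation problem is NP-hard, we show that all of them are implied by one linear program of polynomial size, which can be constructed in polynomial time. More generally, let the knapsack constraint be accompanied by an arbitrary matroid constraint and a fixed number of further cardinality constraints. For every fixed $K$, we construct a relaxation that satisfies all valid inequalities whose left-hand coefficients are integers of absolute value at most $K$, whatever their right-hand sides. Its size is within a polynomial factor of that of any extended formulation of the matroid polytope. Given only an independence oracle, one can optimize and separate over it in polynomial time. The degrees of these polynomials depend on $K$ and on the number of further constraints. We also show that a second knapsack constraint can force size $2^{\Omega(\sqrt n)}$, and that no oracle algorithm can be polynomial in both $n$ and $K$.

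**Keywords** Integer programming · Second-order cover inequalities · Matroids · Surrogate constraints · Extended formulations · Separation

**Mathematics Subject Classification** 90C10 · 90C27 · 90C57

## 1 Introduction

The *knapsack cover inequalities* of Balas [3], Hammer et al. [20], and Wolsey [30] have been a basic source of cutting planes for 0–1 programs since the work of Crowder et al. [8]. Glover and Sherali [17] strengthened them by combining the knapsack constraint with a bound on the sum of all variables. The resulting *second-order cover* (SOC) inequalities have the form $\sum_{j\in J}x_j\ge p$. Two-sided bounds on further sums lead to the *higher-order cover* (HOC) inequalities of [17, 29].

For a given set $J$, the best value of $p$ is easy to compute. The difficulty, left to later research in [17], lies in choosing $J$ so as to cut off a given fractional point. This problem is NP-hard, because when the bounds are not binding it becomes, after complementation, the separation problem for extended cover inequalities [9] (see also [23]). In this paper, we show that the choice of $J$ can be bypassed. All of these inequalities can be enforced at once, exactly and in polynomial time, and under much more general supplementary constraints.

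Let $N=\{1,\dots,n\}$, write $x(J)=\sum_{j\in J}x_j$, and consider the set

$$X=\{x\in Y:\ ax\ge a_0,\ \ (x(C_1),\dots,x(C_s))\in D\}.\tag{1}$$

Here $a$ and $a_0$ are rational and unrestricted in sign, $C_1,\dots,C_s$ is a partition of $N$, and $D$ is an arbitrary, explicitly listed subset of $\{0,\dots,n\}^s$. Any fixed number of cardinality constraints, on sets that may overlap arbitrarily, can be expressed through $D$ with a fixed $s$.

The set $Y\subseteq\{0,1\}^n$ is a *generalized matroid* [15]. This means that

$$\{(x,x')\in \operatorname{conv}(Y)\times[0,1]^n:\ x(N)+x'(N)=n\}\tag{2}$$

is the base polytope of a matroid. Examples are the independent sets, the bases, and the spanning sets of any matroid. So is any nonempty set of binary solutions to integer bounds $\ell_i\le x(N_i)\le u_i$ in which every two of the sets $N_i$ are nested or disjoint. This last example includes the supplementary constraints of [17].

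**Theorem 1** *Fix positive integers $K$ and $s$. For every set $X$ of the form (1), there is a polytope $R\supseteq X$ that satisfies every valid inequality $cx\ge p$ for $X$ with $c\in\{-K,\dots,K\}^n$, and that has the following properties.*

(i) *If $\operatorname{conv}(Y)$ has an extended formulation with $\sigma$ inequalities, then $R$ has one with at most $(n+1)^\gamma(\sigma+1)$ inequalities, where $\gamma=2^{O(Ks)}$. The latter can be constructed from the former in polynomial time.*

(ii) *Given an oracle for linear optimization over $Y$, the optimization and separation problems for $R$ can be solved in polynomial time.*

For the independent sets, bases, or spanning sets of a matroid, the greedy algorithm supplies the oracle in (ii) from an independence oracle. Part (i) gives polynomial-size linear programs for spanning trees [24] and regular matroids [2] with a knapsack constraint. The case $K=s=1$ gives the following answer to the question raised in [17].

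**Corollary 1** *For a knapsack constraint with two-sided bounds on nested or disjoint sums of binary variables, one can construct in polynomial time a linear programming relaxation, in additional variables, that implies all SOC and HOC inequalities and all other valid inequalities with coefficients $0$ and $\pm1$. Given a rational point $x^*$, one can in polynomial time either find a valid inequality that $x^*$ violates, or conclude that $x^*$ satisfies all of these inequalities.*

The cut that is returned need not belong to the family, so there is no conflict with NP-hardness. Applying the corollary to each row of a 0–1 program yields, in polynomial time, a bound at least as strong as that obtained by adding all SOC and HOC inequalities of all rows.

The closest earlier results concern a knapsack constraint alone. Faenza et al. [11] and Bienstock and Zuckerberg [7] gave separation algorithms that work up to a tolerance. The latter treats inequalities whose coefficients and right-hand side lie in $\{0,\dots,p\}$, for fixed $p$. Bazzi et al. [5] obtained a formulation of size $n^{O(\log n)}$ that approximately implies the knapsack-cover inequalities. Fiorini et al. [13] obtained one of size $n^{O(p\log n)}$ that implies all inequalities of pitch at most $p$. A cardinality inequality with right-hand side $p$ has pitch $p$, and $p$ may be proportional to $n$. For inequalities with bounded integer coefficients, Theorem 1 removes the tolerance, the quasi-polynomial size, and the dependence on the right-hand side. It also admits an arbitrary matroid, for which no pseudo-polynomial optimization algorithm exists in the oracle model [10].

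We use several known ideas. The translation of monotone formulas into linear formulations comes from [5, 13, 21], and the use of binary carries for weighted threshold functions from [6]. The search problem of Sect. 3 is a variant of the Fork problem of Grigni and Sipser [18]. We attack it with the backtracking search of Feige et al. [12] and the sampling argument of Newman [25]. The adjacency arguments are related to those in [22, 26].

The paper is organized as follows. Section 2 collects notation and facts about matroids. Section 3 proves an exact covering result for strings, which Sect. 4 uses to turn a single inequality into a disjunction by means of a compact formulation. Section 5 applies this device to surrogate constraints in order to raise a bound by one unit at a time. Section 6 completes the construction, and Sect. 7 shows where it must stop.

## 2 Notation and preliminary results

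We write $\mathbf 1_T$ for the indicator of a set $T$, and apply floors to vectors coordinatewise.

Adjoin the slack variables of (2), with zero knapsack coefficients and as a class of their own. This doubles $n$ and raises $s$ by one, and allows us to assume that $P=\operatorname{conv}(Y)$ is the base polytope of a matroid of some rank $\rho$, with $n\ge2$. Next, $X$ is the union of at most $(n+1)^s$ sets in which $D$ is a single vector $\nu$, and the convex hull of the union of relaxations for these sets will serve for $X$. Hence we assume that

$$X=\{x\in P\cap\{0,1\}^n:\ ax\ge a_0,\ \ x(C_i)=\nu_i\ \ \forall i\}.\tag{3}$$

For a polytope $Q\subseteq P$, let $\operatorname{cone}(Q)=\{(t,tx):t>0,\ x\in Q\}\cup\{0\}$. A *description* of $Q$ is a homogeneous system whose projection onto the variables $(t,x)$ is $\operatorname{cone}(Q)$. Each of its constraints is either a rational linear constraint or a requirement that certain $n+1$ variables form a point of $\operatorname{cone}(P)$. Its *length* is the number of variables plus the number of constraints. Intersections of polytopes correspond to intersections of cones, and convex hulls of unions correspond to sums of cones [4]. Under both operations the lengths add, up to $O(n)$ per operand.

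To prove Theorem 1, it suffices to construct in polynomial time a description of $R$ of length $(n+1)^{2^{O(Ks)}}$. Part (i) then follows by substituting a homogenized formulation for each copy of $\operatorname{cone}(P)$. Part (ii) follows from the equivalence of optimization and separation [19], applied first to $P$, then to the described polyhedron, and then to its projection.

For a nonempty face $\Phi$ of $P$, let $F_\Phi(w)=\max\{wy:y\in\Phi\}$, and put $F=F_P$. We need three standard facts [16, 28].

- **(M1)** $\Phi$ is the base polytope of a matroid on $N$. Its dimension is $n$ minus the number of connected components of that matroid.
- **(M2)** For each ordering of $N$, the greedy algorithm gives one vertex of $\Phi$ that attains $F_\Phi(w)$ for every $w$ that is nonincreasing in that ordering.
- **(M3)** If integer values of $y(C)$ are prescribed for the classes $C$ of a partition of $N$, the points of $\Phi$ having these values form an integral polytope.

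**Proposition 1** (a) *For every $w$, we have $F(w)=\int_0^1F(\lfloor w+\tau\mathbf 1_N\rfloor)\,d\tau$.*

(b) *If $w$ is integral and $\Phi$ is the face of $P$ on which $wy$ is maximized, then $F(w+\mathbf 1_T)\le F(w)+F_\Phi(\mathbf 1_T)$ for all $T\subseteq N$.*

*Proof* The vectors in (a) are all nonincreasing in an ordering that sorts $w$, and their average is $w$. Hence (a) follows from (M2). For (b), sort by $w$ and break ties in favor of $T$. Since $w$ is integral, this ordering also sorts $w+\mathbf 1_T$. The greedy vertex therefore lies in $\Phi$ and attains $F(w+\mathbf 1_T)$. □

An *exchange* is a difference of two distinct unit vectors.

**Proposition 2** *Let $y^0$ and $y^1$ be adjacent vertices of the polytope in (M3). Then $y^1-y^0$ is a sum of exchanges with disjoint supports, and their number is at most the number of classes. Adding any subset of these exchanges to $y^0$ gives a vertex of $\Phi$.*

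*Proof* Let $y^0$ and $y^1$ differ on a set $S$ of $2k$ indices, and let $\Phi'$ be the smallest face of $\Phi$ containing their midpoint. The coordinates outside $S$ are constant on $\Phi'$. The matroid of $\Phi'$ has no loop or coloop in $S$, so it has $k'\le k$ components in $S$, and $\dim\Phi'=2k-k'$.

A class that meets $S$ does so in at least two indices, so some number $k''\le k$ of classes meet $S$. They impose at most $k''-1$ independent equations on $\Phi'$, because $y(S)$ is constant there. The midpoint lies in the relative interior of $\Phi'$, so these equations cut out of $\Phi'$ a face of our polytope that has the midpoint in its relative interior. This face is the given edge. Hence $1\ge 2k-k'-(k''-1)$, which forces $k'=k''=k$. Every component in $S$ thus consists of two parallel elements, and $\Phi'$ is a product of $k$ segments. □

## 3 Locating a switch between two strings

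Let $\ell\ge4$ and $1\le L\le2^\ell$. Let $\Sigma_0,\dots,\Sigma_L$ be nonempty subsets of $\{0,\dots,2^\ell-1\}$, with $\Sigma_L$ a singleton, and put $\mathcal A=\Sigma_0\times\dots\times\Sigma_L$. A *box* is a subset of $\mathcal A$ that is a Cartesian product.

A *reference string* is an $\eta\in\{0,\dots,2^\ell-1\}^{L+1}$ with $\eta_0\notin\Sigma_0$ and $\eta_L\in\Sigma_L$. Thus every $\xi\in\mathcal A$ differs from $\eta$ in the first position and agrees with it in the last. A *label* is a triple $(k,v,v')$ with $0\le k<L$. It is a *switch* for $\eta$ if exactly one of the equations $v=\eta_k$ and $v'=\eta_{k+1}$ holds.

**Proposition 3** *In time $2^{O(\ell)}$, one can list boxes $H_i$ and labels $(k_i,v_i,v_i')$, with $(\xi_{k_i},\xi_{k_i+1})=(v_i,v_i')$ for all $\xi\in H_i$, that have the following property. For every reference string $\eta$, there are weights $\mu_i\ge0$, nonzero only when the $i$th label is a switch for $\eta$, such that*

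$$\sum_i\mu_i\mathbf 1_{H_i}=1\quad\text{on }\mathcal A.\tag{4}$$

The point is that the list does not depend on $\eta$. We first obtain (4) approximately from a randomized search, and then remove the error.

Let $b$ be the power of two with $\sqrt\ell\le b<2\sqrt\ell$, and put

$$d=\lceil \ell/\log_2b\rceil,\qquad \delta=(b+2)^{-5}.$$

Note that $\ell^{O(d)}=2^{O(\ell)}$. By appending copies of $\Sigma_L$, which creates no switch on $\mathcal A$, we may assume that $L=b^d$.

Let $\mathcal H$ consist of the maps $\varphi(v)=v\bmod q$, where $q$ ranges over the first $\lceil\ell/\delta\rceil$ primes. A nonzero difference of two symbols has fewer than $\ell$ prime divisors. Hence a random $\varphi\in\mathcal H$ identifies two distinct symbols with probability at most $\delta$. Both $\mathcal H$ and the common range $V$ of its members have size $\ell^{O(1)}$.

Repeatedly dividing $[0,L]$ into $b$ equal parts gives a tree of depth $d$ whose leaves are the unit intervals. Below each leaf, attach an infinite path of copies of it. A *walk* starts at the root, and each of its moves goes *up* to the parent, goes *down* to a child, or *stays*. We match each up move with the most recent down move into the node being left.

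For $t\ge d$, a walk of $4t$ moves is *slow* if at least $t$ of its moves go up or stay. Any other walk of $4t$ moves ends at depth greater than $2t$. It therefore ends at a copy of a unit interval and contains at least $t$ down moves between copies of that interval. We use the same terms for the binary tree on $[0,b]$, whose depth is $\log_2b$.

Let $t=O(\log\ell)$ be the least integer with $t\ge\log_2b$ and $3^{-t}\le\delta/2$.

**Routine PICK given $\xi',\eta'\in V^{b+1}$ with $\xi'_b=\eta'_b$**

Make $4t$ moves in the binary tree on $[0,b]$. For each move, from a node $[l,r]$, draw a new random GF(2)-linear map $\psi$ from the binary encodings of $V$ to 8 bits.

**Step 1** If $\psi(\xi'_r)\ne\psi(\eta'_r)$, move up.

**Step 2** Otherwise, if $r=l+1$, move down. If $r>l+1$, let $k$ be the midpoint. Move to $[k,r]$ if $\psi(\xi'_k)\ne\psi(\eta'_k)$, and to $[l,k]$ if not.

**Output** Return $i$ if the walk ends at $[i,i+1]$ or a copy of it, and return $0$ otherwise.

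The output always satisfies $i=0$ or $\xi'_i\ne\eta'_i$. We say that PICK *errs* if $\xi'_{i+1}\ne\eta'_{i+1}$. A choice of all $4t$ maps is called a *seed*.

**Proposition 4** *In time $2^{O(\ell)}$, one can compute a list $\Omega$ of $\ell^{O(1)}$ seeds such that, on every input, PICK errs for at most a fraction $\delta$ of the list.*

*Proof* First let the seed be uniformly random, and fix a walk. A down move into a node requires $\psi$ to identify the two symbols at the right end of that node. The matching up move requires these symbols to differ. Hence a slow walk has probability at most $2^{-8t}$. The same bound holds for a walk that is not slow but errs, because of its $t$ down moves between copies of the final interval. There are at most $3^{4t}$ walks without stays, so PICK errs with probability at most $(81/256)^t\le\delta/2$.

There are $Z\le|V|^{2b+2}=2^{O(\ell)}$ inputs and $2^{O(\log^2\ell)}$ seeds. Choose $\lceil4\delta^{-1}\log_2Z\rceil$ seeds in succession, each time minimizing the sum over all inputs of $2^{\text{number of errors so far}}$. Each choice multiplies this sum by at most $1+\delta/2$. Hence every input has at most $\log_2Z+\frac34\delta|\Omega|\le\delta|\Omega|$ errors. □

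Now fix a reference string $\eta$. For $\xi\in\mathcal A$, we make $4d$ moves in the tree on $[0,L]$, using the following routine with independent random choices.

**Routine MOVE at the node $I=[l,r]$**

**Initialization** Draw $\varphi\in\mathcal H$ and a seed from $\Omega$.

**Step 1** If $\varphi(\xi_r)\ne\varphi(\eta_r)$, move up and stop.

**Step 2** If $r=l+1$, move down and stop. Otherwise, let $l=k_0<\dots<k_b=r$ be the division points of $I$. Run PICK on the strings $(\varphi(\xi_{k_j}))_j$ and $(\varphi(\eta_{k_j}))_j$, obtaining $i$.

**Step 3** If $\varphi(\xi_{k_{i+1}})=\varphi(\eta_{k_{i+1}})$, move down to $[k_i,k_{i+1}]$. Otherwise, stay.

The routine never moves up from the root, and $\xi$ differs from $\eta$ at the left end of every node visited. For a walk $\mathcal W$, let $\pi_{\mathcal W}(\xi)$ be its probability, which is the product of the probabilities of its moves. Let $E_k(\xi)$ be the indicator of $\xi_k=\eta_k$, and put

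$$\chi_k^+=(1-E_k)E_{k+1},\qquad\chi_k^-=E_k(1-E_{k+1}).$$

If $\mathcal W$ is not slow, denote its final interval by $[k(\mathcal W),k(\mathcal W)+1]$. Define

$$f=\sum_{\mathcal W\text{ not slow}}\pi_{\mathcal W}\,\chi^+_{k(\mathcal W)},\qquad e=\sum_{\mathcal W\text{ slow}}\pi_{\mathcal W}+\sum_{\mathcal W\text{ not slow}}\pi_{\mathcal W}\,(1-E_{k(\mathcal W)+1}).\tag{5}$$

Then $f+e=1$ on $\mathcal A$. We need to know that $e$ is small, and we need this fact to be expressible by a small family of boxes.

A *record at $I$* is a box specified by the following data: a map $\varphi$, a seed, a walk of PICK, the values $\psi(\varphi(\xi_k))$ read along that walk, and up to three values $\varphi(\xi_k)$ at division points of $I$. The walk of PICK may be omitted, and $\mathcal A$ itself counts as a record. There are $\ell^{O(1)}$ records at $I$, and their list does not depend on $\eta$. The probability of any move from $I$, and one minus that probability, are nonnegative combinations of indicators of records at $I$.

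An *audit* is $\mathcal A$ itself, a box fixing two adjacent symbols of $\xi$, or a box fixing $\varphi(\xi_k)$ at all division points of one interval for one $\varphi$. Since $|V|^{b+1}=2^{O(\ell)}$, there are $2^{O(\ell)}$ audits.

Let $\mathcal F_j$ consist of the boxes obtained by choosing a walk of $4d$ moves and intersecting one record for each move with $j$ audits. For fixed $j$, this family has $2^{O(\ell)}$ members and can be listed in time $2^{O(\ell)}$. Call a function on $\mathcal A$ *$j$-certified* if it is a nonnegative combination of indicators of members of $\mathcal F_j$. Multiplying such a function by a nonnegative function of two adjacent symbols gives a $(j+1)$-certified function.

**Proposition 5** *With $\varepsilon=(b+2)^{-d}\le1/L$, both $e$ and $\varepsilon-e$ are $1$-certified.*

*Proof* The claim for $e$ follows from (5). There are at most $(b+2)^{4d}$ walks, and $(b+2)^{4d}\delta^d=\varepsilon$. It therefore suffices to show that $\delta^d$ minus any one term of $e$ is 1-certified.

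We group the factors of such a term as $G_1\cdots G_J$, assign a bound $\gamma_j$ to each group, and use the identity

$$\prod_j\gamma_j-\prod_jG_j=\sum_j\Big(\prod_{i<j}G_i\Big)(\gamma_j-G_j)\prod_{i>j}\gamma_i.\tag{6}$$

The right side is 1-certified provided that two conditions hold. First, every $G_j$ except possibly the last is a product of move probabilities. Second, every $\gamma_j-G_j$ is a nonnegative combination of intersections of at most one audit with records for the moves in group $j$. A single move with $\gamma_j=1$ meets these conditions.

Let $\kappa_k(\xi)$ be the probability that $\varphi(\xi_k)=\varphi(\eta_k)$. It equals 1 if $\xi_k=\eta_k$, and is at most $\delta$ otherwise. We use three further kinds of groups.

*A stay, with $\gamma_j=\delta$.* For fixed $\varphi$, the probability of staying depends only on the values of $\varphi(\xi_k)$ at the division points, and it is at most $\delta$ by Proposition 4. Hence $\delta-G_j$ is a nonnegative combination of audits.

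*A matched pair of moves, with $\gamma_j=\delta$.* Let the down move have probability $\pi$ and enter a node with right end $r$. The up move has probability $1-\kappa_r$, so

$$\delta-G_j=\big[\delta-\kappa_r(1-\kappa_r)\big]+(\kappa_r-\pi)(1-\kappa_r).$$

The bracket is a nonnegative function of $\xi_r$. Moreover, $\kappa_r-\pi$ is the probability that $\varphi$ identifies $\xi_r$ with $\eta_r$ but a different move is made. It is thus a nonnegative combination of records for the down move.

*The factor $1-E_{k+1}$ together with $d$ down moves between copies of $[k,k+1]$, with $\gamma_j=\delta^d$.* Here $G_j=(1-E_{k+1})\kappa_{k+1}^d$, and $\delta^d-G_j$ is a nonnegative function of $\xi_{k+1}$. We place this group last.

A slow walk has at least $d$ groups of the first two kinds. For any other walk, we use one group of the third kind. Taking all remaining moves singly gives $\prod_j\gamma_j\le\delta^d$, and (6) completes the proof. □

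*Proof of Proposition 3* Telescoping gives $\sum_k(\chi_k^+-\chi_k^-)=E_L-E_0=1$ on $\mathcal A$. Put $\chi=\sum_k(\chi_k^++\chi_k^-)$ and

$$\theta=1-\varepsilon\chi=(1-\varepsilon L)+\varepsilon\sum_k(1-\chi_k^+-\chi_k^-).$$

Both are nonnegative combinations of audits. Since $f+e=1$, we have

$$1=\theta f+\sum_k\chi_k^+\,(\varepsilon+\theta e)+\sum_k\chi_k^-\,(\varepsilon-\theta e).\tag{7}$$

Indeed, the right side equals $\theta f+\varepsilon\chi+\theta e=\theta+\varepsilon\chi$.

Now $\varepsilon-\theta e=(\varepsilon-e)+\varepsilon\chi e$ is 2-certified by Proposition 5, and so is $\varepsilon+\theta e$. Together with (5), this shows that (7) is a sum of 2-certified functions, each multiplied by some $\chi_k^+$ or $\chi_k^-$. Each $\chi_k^\pm$ is a sum of indicators of boxes $\{\xi_k=v,\ \xi_{k+1}=v'\}$ for which $(k,v,v')$ is a switch. Hence (4) holds for the list of all intersections of a member of $\mathcal F_2$ with a box $\{\xi_k=v,\ \xi_{k+1}=v'\}$, labeled $(k,v,v')$. □

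## 4 Splitting a knapsack constraint

Let $m$ and $U$ be positive integers. Suppose that we are given polytopes $Q_{\tau,t}\subseteq P$, for $\tau=1,\dots,m$ and $t=0,\dots,U$, with descriptions of length at most $\Lambda$. For $\alpha,\beta\in\{0,\dots,U\}^m$, put

$$Q(\alpha)=\bigcap_\tau Q_{\tau,\alpha_\tau},\qquad Q^+(\beta)=\operatorname{conv}\bigcup_{\tau}\bigcup_{t>\beta_\tau}Q_{\tau,t}.$$

If $\omega\ge0$ and $\omega\alpha\ge\omega_0>\omega\beta$, then $\alpha_\tau>\beta_\tau$ for some $\tau$. We wish to impose this disjunction for all $\beta$ at once. Accordingly, we say that a polytope $Q\subseteq P$ *splits* the inequality $\omega\alpha\ge\omega_0$ over the sets $Q_{\tau,t}$ if

$$Q(\alpha)\subseteq Q\ \text{ whenever }\omega\alpha\ge\omega_0,\qquad Q\subseteq Q^+(\beta)\ \text{ whenever }\omega\beta<\omega_0.\tag{8}$$

For small weights, the construction of [13] applies.

**Proposition 6** *For $u\in\mathbb Z_+^m$ and $h\in\mathbb Z$, there is a polytope $S(u,h)$ that splits $u\alpha\ge h$ and has a description of length $\operatorname{poly}(m,U,\|u\|_1)\Lambda$. It can be constructed in time polynomial in this bound and the input length.*

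*Proof* If $h\le0$, take $P$. If $h>U\|u\|_1$, take $\emptyset$. Otherwise, $u\alpha\ge h$ says that at least $h$ of the statements "$\alpha_\tau\ge t$", for $1\le t\le U$, are true, where each is counted $u_\tau$ times. The sorting network of Ajtai et al. [1], which has logarithmic depth, gives a polynomial-size AND/OR formula for this condition.

Replace the statement "$\alpha_\tau\ge t$" by $\operatorname{conv}\bigcup_{t'\ge t}Q_{\tau,t'}$, each AND by an intersection, and each OR by the convex hull of a union. By induction on the formula, the set of a subformula that is true at $\alpha$ contains $Q(\alpha)$, and the set of a subformula that is false at $\beta$ lies in $Q^+(\beta)$. □

**Proposition 7** *For any rational $\omega\ge0$ and $\omega_0$, one can construct in polynomial time a description, of length $\operatorname{poly}(m,U)\Lambda$, of a polytope that splits $\omega\alpha\ge\omega_0$.*

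*Proof* By the theorem of Frank and Tardos [14], we can replace $(\omega,\omega_0)$ in polynomial time by integers of $\operatorname{poly}(m,U)$ bits, without changing the sign of $\omega\alpha-\omega_0$ for any $\alpha\in\{0,\dots,U\}^m$ or the sign of any $\omega_\tau$. If $\omega_0\le0$, take $P$. Otherwise, choose $L=\operatorname{poly}(m,U)$ with $2^L>\omega_0+U\|\omega\|_1$.

For an integer $z\ge0$, any integer $k$, and $r\ge1$, write

$$z^{(k)}=\lfloor z/2^k\rfloor,\qquad z^{(k,r)}=z^{(k)}-2^rz^{(k+r)}\in[0,2^r).$$

Given $\alpha$ and $\beta$ with $\omega\alpha\ge\omega_0>\omega\beta$, define the carries

$$A_k=\omega^{(k)}\alpha-(\omega\alpha-\omega_0)^{(k)}-\omega_0^{(k)},\qquad B_k=\omega^{(k)}\beta+(\omega_0-1-\omega\beta)^{(k)}-\omega_0^{(k)}.$$

For $k\le0$ we have $A_k=0$ and $B_k=-2^{-k}$, and for $k\ge L$ we have $A_k=B_k=0$. Bounding the discarded fractional parts gives $|A_k|,|B_k|\le\Gamma:=mU+2$ for $k\ge0$. Hence $A_k\ge-\Gamma$ and $B_k\le\Gamma$ for every $k$. Since $z^{(k,r)}\ge0$, we also have

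$$\omega^{(k,r)}\alpha\ge\omega_0^{(k,r)}+A_k-2^rA_{k+r},\qquad\omega^{(k,r)}\beta\le\omega_0^{(k,r)}+B_k-2^rB_{k+r}.\tag{9}$$

Put $\bar A_k=\sum_{i=k}^LA_i$ and $\bar B_k=\sum_{i=k}^LB_i$, and let $r$ be the least integer with $2^r>2(L+1)\Gamma$. By (9), $\alpha$ satisfies the inequalities

$$\omega^{(k,1)}\alpha\ \ge\ \omega_0^{(k,1)}+A_k-2A_{k+1},\tag{10}$$

$$\Big(\sum_{i=k}^L\omega^{(i-r,r)}\Big)\alpha\ \ge\ \sum_{i=k}^L\omega_0^{(i-r,r)}-(L+1)\Gamma-2^r\bar A_k.\tag{11}$$

Their coefficients are nonnegative integers of size $\operatorname{poly}(m,U)$. Now regard $A_k$, $A_{k+1}$ and $\bar A_k$ in (10) and (11) as given integers, and substitute $\beta$ for $\alpha$ on the left. The second part of (9) shows that

$$\beta\text{ violates (10) if }A_k-B_k>2(A_{k+1}-B_{k+1}),\qquad\beta\text{ violates (11) if }\bar A_k<\bar B_k.\tag{12}$$

We apply Proposition 3 to the strings $\xi_k=(A_k,\bar A_k)$ and $\eta_k=(B_k,\bar B_k)$, for $k=0,\dots,L$. The symbols are the integer pairs in $[-\Gamma,\Gamma]\times[-(L+1)\Gamma,(L+1)\Gamma]$, suitably encoded, so that $2^\ell=\operatorname{poly}(m,U)$. We let $\Sigma_0$ consist of the pairs with first entry 0, let $\Sigma_L=\{(0,0)\}$, and allow all symbols in the other positions. Then $\xi\in\mathcal A$, and $\eta$ is a reference string.

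The label of a box $H_i$ specifies an index $k$ and integers $A_k,\bar A_k,A_{k+1},\bar A_{k+1}$. If $\bar A_k\ne A_k+\bar A_{k+1}$, put $Q_i=\emptyset$. Otherwise, put $\bar A_{k+2}=\bar A_{k+1}-A_{k+1}$. Let $Q_i$ be the intersection of the three polytopes from Proposition 6 that split (10) at $k$, (11) at $k$, and (11) at $k+2$. If the string of $\alpha$ lies in $H_i$, then $Q(\alpha)\subseteq Q_i$.

We claim that $Q_i\subseteq Q^+(\beta)$ whenever the label is a switch for the string of $\beta$. We may assume that $\bar A_k=A_k+\bar A_{k+1}$. Write $D_j=A_j-B_j$ and $\bar D_j=\bar A_j-\bar B_j$.

*Case (i): the symbols agree at $k+1$ and differ at $k$.* Then $D_{k+1}=\bar D_{k+1}=0$ and $\bar D_k=D_k\ne0$. Hence either $D_k>2D_{k+1}$ or $\bar D_k<0$.

*Case (ii): the symbols agree at $k$ and differ at $k+1$.* Then $D_k=\bar D_k=\bar D_{k+1}=0$ and $D_{k+1}\ne0$. Hence either $D_k>2D_{k+1}$ or $\bar D_{k+2}=-D_{k+1}<0$.

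In both cases, (12) shows that $\beta$ violates one of the three inequalities, which proves the claim.

Let $\mathcal M$ be the affine space of all vectors $\mu$, of any sign, that satisfy (4). It is nonempty, because $\beta=0$ provides a reference string. It is therefore the solution set of the normal equations

$$\sum_j|H_i\cap H_j|\,\mu_j=|H_i|\quad\forall i.$$

The size of a box is the product of the sizes of its sides, so an affine basis of $\mathcal M$ can be computed in polynomial time. Define $Q$ as the set of $x\in P$ for which there are points $(t_i,x^i)\in\operatorname{cone}(Q_i)$ with

$$\sum_i\mu_i(t_i,x^i)=(1,x)\tag{13}$$

for every $\mu$ in this basis, and hence for every $\mu\in\mathcal M$. Homogenizing gives a description of the required length.

If $x\in Q(\alpha)$ and $\xi$ is the string of $\alpha$, then $(t_i,x^i)=\mathbf 1_{H_i}(\xi)(1,x)$ satisfies (13). If $x\in Q$ and $\omega\beta<\omega_0$, use in (13) the weights that Proposition 3 provides for the string of $\beta$. This expresses $x$ as a convex combination of points of sets $Q_i$ whose labels are switches, so $x\in Q^+(\beta)$. □

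## 5 Surrogate constraints and raising the bound

We return to the set $X$ in (3). Put

$$\Delta=2Ks,\qquad M=\Delta\cdot\operatorname{lcm}(1,\dots,\Delta)=2^{O(Ks)}.$$

Call $c$ *admissible* if $c\in\{-K,\dots,K\}^n$, and let $p(c)=\min\{cx:x\in X\}$. For an integral vector $g$ and an integer $h$, every $x\in P$ with $gx=h$ satisfies

$$cx=h-(g-c)x\ \ge\ h-F(g-c).\tag{14}$$

We shall construct relaxations of $\{x\in X:gx=h\}$ that improve this bound simultaneously for all admissible $c$. The face of $P$ on which $(g-c)y$ is maximized depends on $c$. The first step is to find a short list of surrogate constraints that serves every face.

**Proposition 8** *Given a rational system $Wy\ge d$ with a fixed number $r$ of rows, one can list in polynomial time at most $(n^2+r)^r$ vectors $\lambda\ge0$ with the following property. If a nonempty face $\Phi$ of $P$ contains no solution of the system, then $F_\Phi(\lambda W)<\lambda d$ for some listed $\lambda$.*

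*Proof* For each ordering of $N$, consider the pointed cone of all $\lambda\ge0$ for which $\lambda W$ is nonincreasing. Its extreme rays are determined by $r-1$ independent equations of the form $\lambda_i=0$ or $(\lambda W)_j=(\lambda W)_{j'}$. List a generator of each nonnegative ray determined in this way.

If $\Phi$ contains no solution, Farkas' lemma gives some $\lambda\ge0$ with $F_\Phi(\lambda W)-\lambda d<0$. By (M2), this function is linear on a cone of the above type that contains $\lambda$. It is therefore negative on an extreme ray of that cone. □

Given $g$, refine the classes $C_i$ into the sets

$$C_{i,j}=\{k\in C_i:g_k\equiv j\pmod M\},\qquad 0\le j<M.$$

A *profile* for $(g,h)$ is an array of integers $0\le\nu_{i,j}\le|C_{i,j}|$ with $\sum_j\nu_{i,j}=\nu_i$ for all $i$ and $\sum_{i,j}j\nu_{i,j}\equiv h\pmod M$. Every $x\in X$ with $gx=h$ satisfies, for some profile, the system

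$$ay\ge a_0,\qquad gy=h,\qquad y(C_{i,j})=\nu_{i,j}\quad\forall i,j.\tag{15}$$

The next result shows that fixing the profile allows fractional solutions to be rounded without changing the value of $gy$.

**Proposition 9** *Let $c$ be admissible, and let $\Phi$ be the face of $P$ on which $(g-c)y$ is maximized. If $\Phi$ contains a solution of (15) for some profile, then $p(c)\le h-F(g-c)$.*

*Proof* It suffices to find $y\in X\cap\Phi$ with $gy=h$, since such a point satisfies (14) with equality.

Let $G$ be the set of points of $\Phi$ that satisfy the class equations in (15). By (M3) it is integral, and its vertices satisfy $gy\equiv h\pmod M$. Choose a vertex $\bar y$ of $G\cap\{gy=h\}$ with $a\bar y\ge a_0$. If $\bar y$ is a vertex of $G$, we are done. Otherwise, it lies inside an edge $[y^0,y^1]$ of $G$ with

$$gy^0=h-t_0M,\qquad gy^1=h+t_1M,$$

where $t_0$ and $t_1$ are positive integers.

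Decompose $y^1-y^0$ into exchanges by Proposition 2. Since $(g-c)y$ is constant on $\Phi$, each exchange alters $gy$ and $cy$ equally, and hence by at most $2K$. View each exchange as an arc between the original classes $C_1,\dots,C_s$ of its two indices. The resulting digraph is balanced, so it decomposes into cycles of at most $s$ arcs. Each cycle preserves all the sums $y(C_i)$ and alters $gy$ by an integer in $[-\Delta,\Delta]$. These integers add up to $(t_0+t_1)M$.

We group the cycles into $t_0+t_1$ bundles, each of total exactly $M$. Suppose that the remaining total is at least $2M$. For each $v=1,\dots,\Delta$, combine the cycles of value $v$ into packets of total $M/\Delta=\operatorname{lcm}(1,\dots,\Delta)$. The positive values left over add up to less than $M$, so there are at least $\Delta$ packets. Take $\Delta$ of them as a bundle and repeat. When the remaining total is $M$, all remaining cycles form the last bundle.

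Now add to $y^0$ the $t_0$ bundles that increase $ay$ the most. The result is a vertex $y$ of $\Phi$ with $gy=h$, with $y(C_i)=\nu_i$ for all $i$, and with

$$ay\ \ge\ ay^0+\frac{t_0}{t_0+t_1}\,a(y^1-y^0)=a\bar y\ \ge\ a_0.\qquad\square$$

**Proposition 10** *For $i=0,\dots,\Delta$, integral $g$, and integer $h$, one can construct in polynomial time a description, of length $(n+1)^{2^{O(Ks)}}$, of a polytope $R_i(g,h)\subseteq P$ that contains $\{x\in X:gx=h\}$ and satisfies*

$$cx\ \ge\ \min\{p(c),\ h-F(g-c)+i\}\qquad\text{for every admissible }c.\tag{16}$$

*Proof* Let $R_0(g,h)=\{x\in P:gx=h\}$, which satisfies (16) by (14). Suppose that the polytopes $R_i$ have been defined.

Fix a profile, and write (15) as a system $Wy\ge d$ with $2sM+3$ rows. For each $\lambda$ listed in Proposition 8, consider the surrogate constraint $wy\ge\lambda d$, where $w=\lambda W$. Order the indices so that $w_{j_1}\ge\dots\ge w_{j_n}$. For $\tau=1,\dots,n-1$, put $T_\tau=\{j_1,\dots,j_\tau\}$ and $\omega_\tau=w_{j_\tau}-w_{j_{\tau+1}}$. On $P$, the surrogate constraint reads

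$$\sum_\tau\omega_\tau\,y(T_\tau)\ \ge\ \omega_0:=\lambda d-w_{j_n}\rho.$$

Use Proposition 7, with $U=n$, to split $\omega\alpha\ge\omega_0$ over the sets

$$Q_{\tau,t}=R_i(g+\mathbf 1_{T_\tau},\,h+t).$$

Intersect the resulting polytopes over all $\lambda$. Then take the convex hull of the union over all profiles, and intersect it with $R_0(g,h)$. This defines $R_{i+1}(g,h)$.

Let $x\in X$ with $gx=h$. For its own profile and every $\lambda$, the vector $\alpha_\tau=x(T_\tau)$ satisfies $\omega\alpha\ge\omega_0$, and $x\in Q(\alpha)$ by induction. Hence $x\in R_{i+1}(g,h)$.

Next, let $c$ be admissible and put $q=h-F(g-c)$. If $q\ge p(c)$, then (16) follows from (14). Otherwise, fix any profile, and let $\Phi$ be the face in Proposition 9. This face contains no solution of (15). Thus $F_\Phi(w)<\lambda d$ for some listed $\lambda$. By (M2), this says that $\omega\beta<\omega_0$ for $\beta_\tau=F_\Phi(\mathbf 1_{T_\tau})$. For $t>\beta_\tau$, Proposition 1(b) gives

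$$h+t-F(g+\mathbf 1_{T_\tau}-c)\ \ge\ h+t-F(g-c)-\beta_\tau\ \ge\ q+1.$$

By induction, $Q^+(\beta)$ satisfies $cx\ge\min\{p(c),q+1+i\}$. By (8), so does the polytope associated with this profile. This proves (16) for $i+1$.

There are at most $(n+1)^{sM}$ profiles. Together with Propositions 7 and 8, this shows that each of the $\Delta$ levels multiplies the length by $(n+1)^{2^{O(Ks)}}$. The number of levels and the number of rows in (15) are fixed, so all numbers have polynomial encoding length. □

## 6 Constructing the relaxation

It remains to choose $g$ and $h$ so that the bound (14) starts within $\Delta$ of $p(c)$.

*Proof of Theorem 1* Write the constraints $ay\ge a_0$ and $y(C_i)=\nu_i$ as a system $Wy\ge d$ with $2s+1$ rows, and put $P_0=\{y\in P:Wy\ge d\}$. Our polytope $R$ will lie in $P_0$. If $X$ is empty, then so is $P_0$ by (M3). Hence assume that $X\ne\emptyset$.

For admissible $c$, let $z(c)=\min\{cy:y\in P_0\}$. The minimum is attained at a vertex of the integral polytope $\{y\in P:y(C_i)=\nu_i\ \forall i\}$, or on one of its edges. In the latter case, one end of the edge belongs to $X$, and the two ends differ by at most $s$ exchanges by Proposition 2. Therefore,

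$$p(c)\le z(c)+\Delta.\tag{17}$$

By linear programming duality,

$$z(c)=\max_{\lambda\ge0}\ [\lambda d-F(\lambda W-c)].\tag{18}$$

Subdivide the nonnegative orthant by the hyperplanes $(\lambda W)_j-(\lambda W)_{j'}=t$, for all $j,j'$ and all integers $|t|\le2K$. By (M2), the objective in (18) is affine on each cell, for every admissible $c$. Hence the maximum is attained at a vertex of the subdivision. There are at most $((4K+1)n^2+2s+1)^{2s+1}$ such vertices, and they do not depend on $c$.

For each vertex $\lambda$, put $w=\lambda W$ and $w_0=\lambda d$, so that $wx\ge w_0$ on $X$. As $\tau$ ranges over $[0,1)$, the vector $\lfloor w+\tau\mathbf 1_N\rfloor$ takes $m\le n+1$ values $g^1,\dots,g^m$, on intervals of lengths $\omega_1,\dots,\omega_m$. For every integral $c$, Proposition 1(a) gives

$$\sum_\tau\omega_\tau=1,\qquad\sum_\tau\omega_\tau g^\tau=w,\qquad\sum_\tau\omega_\tau F(g^\tau-c)=F(w-c).\tag{19}$$

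Put $h_0=\lfloor w_0\rfloor-n$ and $U=2n+\Delta+1$. Let $Q_\lambda$ split $\omega\alpha\ge w_0-h_0$ over the sets $Q_{\tau,t}=R_\Delta(g^\tau,h_0+t)$, and let $P_\lambda=\{x\in P:wx\ge w_0+\Delta\}$. Define

$$R=P_0\cap\bigcap_\lambda\operatorname{conv}(P_\lambda\cup Q_\lambda).\tag{20}$$

By Propositions 7 and 10, we can construct in polynomial time a description of $R$ of length $(n+1)^{2^{O(Ks)}}$.

To see that $X\subseteq R$, fix $x\in X$ and $\lambda$, and suppose that $x\notin P_\lambda$. Then $w_0\le wx<w_0+\Delta$. Since $|g^\tau x-wx|<n$, the integers $\alpha_\tau=g^\tau x-h_0$ lie in $[0,U]$. By (19) we have $\omega\alpha=wx-h_0\ge w_0-h_0$, and $x\in Q(\alpha)$ by Proposition 10. Hence $x\in Q_\lambda$.

Finally, let $c$ be admissible, write $z=z(c)$, and choose a vertex $\lambda$ attaining (18). Thus $w_0-F(w-c)=z$. Every $x\in P_\lambda$ satisfies

$$cx\ \ge\ wx-F(w-c)\ \ge\ z+\Delta\ \ge\ p(c).$$

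For $Q_\lambda$, consider the integers

$$\beta_\tau=F(g^\tau-c)+\lceil z\rceil-1-h_0.$$

Since $|F(g^\tau-c)-F(w-c)|<n$, we have $w_0-n-1<\beta_\tau+h_0<w_0+n$, so that $\beta_\tau\in[0,U]$. By (19),

$$\omega\beta=w_0-z+\lceil z\rceil-1-h_0<w_0-h_0.$$

If $t>\beta_\tau$, then $h_0+t-F(g^\tau-c)\ge\lceil z\rceil$. By (16) and (17), the set $Q_{\tau,t}$ then satisfies $cx\ge p(c)$. Hence so does $Q_\lambda\subseteq Q^+(\beta)$, and so does $R$. □

*Example 1* To illustrate the last step, consider the constraints of Example 2 in [17]:

$$13x_1+12x_2+9x_3+7x_4+5x_5+4x_6+3x_7+2x_8+2x_9+2x_{10}\ge25,\qquad x(N)\le3.$$

We suppress the slack variables, so that $F(v)$ is the sum of the (at most) three largest positive entries of $v$. Take $c=\mathbf 1_J$ with $J=\{1,2,3,4\}$. Then $z(c)=11/8$, and this value is attained in (18) with $w=a/8$.

The rounded vectors are $g^i=\lfloor(a+i\mathbf 1_N)/8\rfloor$ for $i=0,\dots,7$, each with weight $1/8$, and they add up to $a$. The corresponding values of $F(g^i-c)$ are $0,0,0,2,3,3,3,3$. Increasing each by one gives a total of $22<25$. Hence every feasible $x$ satisfies $g^ix\ge F(g^i-c)+2$ for some $i$. Each of these alternatives, together with $x(N)\le3$ and the bounds on the variables, linearly implies the SOC inequality $x_1+x_2+x_3+x_4\ge2$. The vectors $g^i$ do not involve $J$, so one application of Proposition 7 serves every set $J$ having this multiplier.

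*Remark 1* Apart from the rank $\rho$, the matroid enters the construction only through the constraints $\operatorname{cone}(P)$. The dependence on $\sigma$ in Theorem 1(i) cannot be avoided. Indeed, $\operatorname{conv}(Y)$ is defined by bounds on sums of variables [15], so $R=\operatorname{conv}(Y)$ when the other constraints are redundant.

**Corollary 2** *Fix $K$ and $s$, and suppose that $\operatorname{conv}(X)$ is defined by inequalities whose left-hand coefficients are integers of absolute value at most $K$. Then parts (i) and (ii) of Theorem 1 hold for $\operatorname{conv}(X)$ itself. In particular, an arbitrary rational objective can be optimized over $X$ in oracle-polynomial time.*

*Proof* In this case $R=\operatorname{conv}(X)$. □

## 7 Limits and further extensions

It is suggested in [17] that derived cover inequalities be used as supplementary constraints for other knapsack constraints. Theorem 1 accommodates any fixed number of them, or any number when their supports are nested or disjoint. The next result shows that arbitrary families cannot be allowed, and neither can a second knapsack constraint.

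**Proposition 11** *For infinitely many $n$, there is a set $X=\{x\in\{0,1\}^n:ax\ge a_0,\ ax\le a_0\}$ with the following property. Every polyhedron that contains $X$ and satisfies all its valid inequalities with coefficients $0$ and $\pm1$ needs $2^{\Omega(\sqrt n)}$ inequalities in any extended formulation. The same set can be defined by $O(\sqrt n)$ cardinality constraints.*

*Proof* Index the variables by the edges of the complete graph on $\{1,\dots,t\}$, with $t$ even. Put $a_{uv}=t^u+t^v$ and $a_0=\sum_vt^v$. All degrees are less than $t$, so $ax=a_0$ holds exactly when every degree equals one. Thus $X$ is the set of perfect matchings. By Edmonds' theorem [28], its convex hull is defined by inequalities with coefficients $0$ and $\pm1$, so the polyhedron in question is $\operatorname{conv}(X)$. Rothvoss [27] proved that every extended formulation of this polytope has $2^{\Omega(t)}$ inequalities. □

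The requirement that $K$ be fixed cannot simply be dropped either. The following construction is that of Doron-Arad et al. [10].

**Proposition 12** *Let $Y$ be the set of bases of a matroid given by an independence oracle, and let $s=1$ and $K=n$. Any deterministic algorithm that optimizes over a relaxation of $X$ satisfying all valid inequalities with $c\in\{-K,\dots,K\}^n$ needs $2^{\Omega(n)}$ oracle calls in the worst case.*

*Proof* Let $n\ge4$ be even, $\rho=n/2$, and $a_j=j$. Some value $a_0$ is the weight of at least $\binom n\rho/(\rho^2+1)$ of the $\rho$-subsets of $N$. No two of these subsets differ by one exchange. Hence deleting any of them from the family of all $\rho$-subsets leaves the bases of a matroid, in which every smaller set is independent.

With $c=a$, the algorithm computes $\min\{ax:x\in X\}$. This equals $a_0$ exactly when one of the subsets has not been deleted. When all have been deleted, the algorithm must therefore query each of them. □

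Theorem 1 is a complexity result, and the exponents in our construction are far too large for direct use in a solver. We do not know whether its bounds can be replaced by a function of $K$ and $s$ times a fixed polynomial in $n$. It would also be useful to identify small parts of the formulation (20), such as the disjunctions of Example 1, that already capture most of the strength of the SOC and HOC inequalities in computation.
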